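\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{algo}{Algorithm}
\newcommand{\A}{\mathcal A}
\newcommand{\Nb}{\mathcal N_\theta}
\newcommand{\Ex}{\mathbb E}
\newcommand{\ru}{\overline r_k}
\newcommand{\rl}{\underline r_k}

\begin{document}
\title{Locating closely spaced change points: local minimax bounds for each change in an arbitrary configuration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The usual guarantees for multiple change-point detection ask each change to pay by itself for a search of the whole series. This is wasteful when changes come in groups or lie near an end of the sample. We attach to each change point of an arbitrary step signal an explicit \emph{blind radius}, defined by comparing energy with entropy over sets of nearby segments. Suppose that $T$ observations contain fewer than $\bar K$ changes. For sub-Gaussian noise of known scale, an $O(T\log^2T)$ algorithm reports, with high probability, only intervals that contain a change. It also leaves every change within a constant multiple of its blind radius from a reported interval or an end of the sample. For i.i.d.\ Gaussian noise, no procedure with this error control beats the blind radius by more than a factor of order $\log(\bar K\log T)$ throughout a neighborhood of the signal. The two bounds use different constants in the radius. Multiplying the signal by a constant absorbs the difference, and for bounded $\bar K$ any factor above one does so at a polylogarithmic cost in accuracy. No condition on spacings or jumps is needed. As applications, we show that a run of $m$ short segments divides the usual search cost by $m$, and we find the exact threshold for locating a fixed number of grouped pulses.
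\end{abstract}

\section{Introduction}

When the mean of a time series shifts several times in a short stretch, each shift is supported by few observations. Waychal, Laha and Sinha (2026) take up this situation, together with that of shifts near the ends of the sample. They propose a moving-window statistic and a two-phase algorithm. They study groups of one to four changes by simulation, and one of their criteria is the distance from each true change to the nearest detection. Their experiment raises a basic question. Given a signal and one of its change points, how small can this distance be made? This article bounds it from both sides, for every configuration of the other changes.

The existing theory starts from a single pulse of height $\delta$ and length $\Delta$ in $T$ observations with standard Gaussian noise. To first order, the pulse is detectable when $\delta^2\Delta/2$ exceeds the search cost $\log(T/\Delta)$ (Arias-Castro, Donoho and Huo, 2005; Chan and Walther, 2013). This example underlies the worst-case phase transition for multiple changes (Wang, Yu and Rinaldo, 2020). Cho and Kirch (2022) pair each jump with its own spacing. Verzelen, Fromont, Lerasle and Reynaud-Bouret (2023) assign to the $k$th change an energy $E_k$, computed from its two adjacent segments, and locate every change whose energy is large enough. Frick, Munk and Sieling (2014) and Fryzlewicz (2024) add simultaneous error control. The sharpest result of this kind known to us is that of Jang and Walther (2024). In the normalization of Equation~\eqref{eq:EH} below, they find $K$ changes when each $\sqrt{E_k}$ slightly exceeds $\sqrt{\log(T/\ell_k)}+\sqrt{\log K}$, where $\ell_k$ is the length of the shorter adjacent segment. Under false discovery rate control, Davis and Walther (2026) replace $T/\ell_k$ by $T/K$. These conditions are optimal for suitable worst-case configurations, but they make no use of the changes that lie nearby. Special structure is known to help: the logarithm shrinks for monotone signals (Gao, Han and Zhang, 2020) and for a segment with a known endpoint (Brunel, 2018), and many scattered blocks can be detected collectively (Kou and Walther, 2022). We know of no earlier result that determines the accuracy for a given change in a general configuration.

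Our contribution has three parts. First, we define the blind radius of a change point. It is the largest radius at which no \emph{set} of surrounding segments has enough energy to pay for describing its position. Second, for sub-Gaussian noise of known scale and a given bound $\bar K$ on the number of changes, a nearly linear-time algorithm attains this radius at all changes simultaneously while controlling false detections (Theorem~\ref{thm:upper}). Third, for i.i.d.\ Gaussian noise, the radius gives a lower bound even for procedures that know the approximate segment lengths and levels (Theorem~\ref{thm:lower}). Theorem~\ref{thm:match} states how closely the bounds match. The gain over per-change conditions can be large. In a run of $\log T$ segments of length $\Delta$, with $\bar K$ polylogarithmic, $\delta^2\Delta$ of order $\log\log T$ suffices in place of $\log(T/\Delta)$.

Several tools are borrowed. The statistic is an average likelihood ratio (Chan and Walther, 2013), computed by a tree recursion as in context-tree weighting (Willems, Shtarkov and Tjalkens, 1995) and multi-resolution scanning (Soriano and Ma, 2017). It is averaged over shifts as in Coifman and Donoho (1995). Testing from coarse to fine follows Meinshausen (2008), and the lower bound uses a truncated second moment (Ingster, 1997). Comparing energy with entropy over all substructures is familiar from the generalized random energy model (Derrida, 1985).

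Section~\ref{sec:main} gives the model, the statistic, the algorithm and the main theorems. Section~\ref{sec:app} applies them to groups of changes, and Section~\ref{sec:conc} concludes. Proofs are in Appendix~\ref{app:proofs}, and Appendix~\ref{app:K} treats the case in which $\bar K$ is not available.

\section{Test Statistic and Its Properties}\label{sec:main}

\subsection{Model and Assumptions}

We observe $y_t=\mu_t+\varepsilon_t$ for $t=1,\dots,T$, where $T\ge4$ and $\mu\in\mathbb R^T$ is deterministic. Intervals of time are sets of integers. The change points $\eta_1<\dots<\eta_K$ are the times $t$ with $\mu_t\ne\mu_{t+1}$. With $\eta_0=0$ and $\eta_{K+1}=T$, the segments are $S_j=(\eta_j,\eta_{j+1}]$. If $\mu$ is constant on an interval $B$, we write $\mu_B$ for its level.

\begin{assumption}\label{as:iid}
The $\varepsilon_t$ are i.i.d.\ $N(0,1)$.
\end{assumption}

\begin{assumption}\label{as:sg}
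$\Ex\exp\langle f,\varepsilon\rangle\le\exp(\|f\|^2/2)$ for all $f\in\mathbb R^T$.
\end{assumption}

Assumption~\ref{as:iid} implies Assumption~\ref{as:sg}. The latter also covers centered stationary Gaussian noise, rescaled so that its absolute autocovariances sum to at most one.

Fix a level $\alpha\in(0,1/2)$, an integer $\bar K\ge1$ and a tolerance $\theta\in(0,1/10]$. The tolerance enters only the analysis. Put
\[
n=\lceil\log_2T\rceil,\qquad \gamma=6n(\bar K+2)/\alpha,\qquad \Lambda=\log\gamma .
\]
For fixed $\alpha$, the quantity $\Lambda$ is of order $\log(\bar K\log T)$.

A procedure reports a family of nonempty intervals in $\{1,\dots,T-1\}$, which may be single points. It is \emph{honest} if, for every signal with at most $\bar K$ change points, with probability at least $1-\alpha$ every reported interval contains a change point. Its error at $\eta_k$ is
\[
D_k=\min_I\ \max_{t\in I}|t-\eta_k| ,
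\]
where $I$ ranges over the reported intervals and the two sets $\{0\}$ and $\{T\}$.

\begin{definition}[Blind radius]\label{def:blind}
Call an integer $r$ \emph{admissible} for $\eta_k$ if $1\le r\le\min(\eta_k,T-\eta_k)$. The change points cut $(\eta_k-r,\eta_k+r]$ into \emph{pieces}. Given a nonempty set $\A$ of pieces, order its members by increasing length, breaking ties from left to right. Put $d_B=r$ for the first member. For any other member $B$, let $d_B$ be the number of observations between $B$ and the nearest earlier member. The \emph{energy} and \emph{entropy} of $\A$ are
\begin{equation}\label{eq:EH}
E(\A)=\frac12\min_{c\in\mathbb R}\sum_{B\in\A}|B|(\mu_B-c)^2,\qquad
H(\A)=\sum_{B\in\A}\log\Big(1+\frac{d_B}{|B|}\Big).
\end{equation}
The radius $r$ is \emph{$(\kappa,\lambda)$-blind} if
\[
\kappa E(\A)\le H(\A)+\lambda|\A|\qquad\text{for every }\A .
\]
The blind radius $r_k(\mu;\kappa,\lambda)$ is the largest such admissible $r$, or $0$ if there is none.
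\end{definition}

Only the shortest member of $\A$ pays for a search of the whole window. Every other member pays for its distance to a member already placed. If the window holds just one jump $\delta$, its two pieces have $E=\delta^2r/4$ and $H=\log2$, so $r$ is blind up to order $\lambda/\delta^2$. Blindness is not monotone in $r$: a short pulse can be visible in a small window and invisible in a large one.

\begin{definition}[Neighborhood]
$\Nb(\mu)$ is the set of $\mu'\in\mathbb R^T$ with exactly $K$ change points whose segments $S_0',\dots,S_K'$ satisfy
\[
\big||S_j'|-|S_j|\big|\le\theta|S_j|,\qquad
\tfrac12|S_j|\big(\mu'_{S_j'}-\mu_{S_j}\big)^2\le100\Lambda/\theta^2 .
\]
Under $\mu'$, the error $D_k$ refers to the $k$th change point $\eta_k'$ of $\mu'$.
\end{definition}

A procedure designed for $\Nb(\mu)$ thus knows $K$, each length to relative accuracy $\theta$, and each level to $O(\sqrt\Lambda/\theta)$ standard errors.

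\begin{definition}[Test statistic]
A \emph{window} of scale $h\in\{1,2,4,\dots,2^n\}$ is an interval $W=(c-h,c+h]$ with $c\in h\mathbb Z$. Its \emph{interior} is $\{c-h+1,\dots,c+h-1\}$. Suppose $W\subseteq(0,T]$. For an interval $V\subseteq W$, put
\[
z_V=|V|^{1/2}(\bar y_V-\bar y_W),\qquad \phi(V)=n^{-1/2}\exp\{(1-1/n)z_V^2/2\},
\]
where bars denote averages. Put $\phi(V)=0$ if $V\not\subseteq W$. Let $p=1/(4n)$. For intervals whose length is a power of two, define $L(V)=\phi(V)$ if $|V|=1$, and otherwise
\begin{equation}\label{eq:rec}
L(V)=p\,\phi(V)+p\,L(V_1)L(V_2)+(\tfrac12-p)\{L(V_1)+L(V_2)\},
\end{equation}
where $V_1$ and $V_2$ are the halves of $V$. The statistic is
\[
G(W)=\frac1{2h}\sum_{s=0}^{2h-1}L(R_s),\qquad R_s=(c-h-s,\,c+3h-s].
\]
\end{definition}

\subsection{Properties of $G$}

The first lemma controls $G$ when there is no change. The second shows that $G$ is large as soon as some set of pieces has enough energy to cover its entropy.

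\begin{lemma}\label{lem:null}
Under Assumption~\ref{as:sg}, if $\mu$ is constant on $W$, then $\Ex G(W)\le1$.
\end{lemma}

\begin{lemma}\label{lem:power}
Let Assumption~\ref{as:sg} hold. Let $B_1,\dots,B_q\subseteq W$, with $q\le\bar K+1$, be disjoint intervals on each of which $\mu$ is constant, such that $|B_j|\le2|B_i|$ for $j<i$. Put $d_{B_1}=|W|$, and for $i\ge2$ let $d_{B_i}$ be the gap between $B_i$ and the nearest of $B_1,\dots,B_{i-1}$. Define $E$ and $H$ by Equation~\eqref{eq:EH}. There is a constant $c_\theta>0$, depending only on $\theta$, such that
\[
(1-2\theta)E\ge H+c_\theta q\Lambda\quad\Longrightarrow\quad P\{G(W)<\gamma\}\le1/\gamma .
\]
\end{lemma}

From now on we write
\[
C_\theta=c_\theta+100\theta^{-3}+1,\qquad
\ru(\mu)=r_k(\mu;1-4\theta,C_\theta\Lambda),\qquad
\rl(\mu)=r_k(\mu;1+\theta,\Lambda).
\]

\subsection{An algorithm for locating closely spaced change points}

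\begin{algo}\label{alg}
The inputs are $y$, $\alpha$ and $\bar K$.

\emph{Phase I (descent).} Take $h=2^n,2^{n-1},\dots,1$ in turn. Flag by default every window of scale $h$ whose interior contains $0$ or $T$. Test every window $W\subseteq(0,T]$ of scale $h$ that lies in a flagged window of scale $2h$, and flag it if $G(W)\ge\gamma$.

\emph{Phase II (selection).} Go through the windows flagged by a test, from the shortest to the longest. Report the interior of a window if it is disjoint from all interiors already reported.
\end{algo}

Equation~\eqref{eq:rec} yields $G(W)$ in $O(hn)$ operations, so the algorithm needs $O(T\log^2T)$ in all.

\begin{theorem}\label{thm:upper}
Under Assumption~\ref{as:sg}, Algorithm~\ref{alg} is honest. Moreover, let $\mu$ have $K\le\bar K$ change points. Under every $\mu'\in\Nb(\mu)$, and in particular under $\mu$, with probability at least $1-\alpha$,
\[
D_k\le28\,\ru(\mu)\qquad\text{for all }k=1,\dots,K .
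\]
\end{theorem}

\subsection{Optimality}

The lower bound rests on the following fact: after a small random perturbation, the central part of a blind window cannot be told from a flat stretch.

\begin{proposition}\label{prop:flat}
Let Assumption~\ref{as:iid} hold and let $1\le k\le K<\bar K$. Suppose that
\[
u=\lfloor\alpha^2\rl(\mu)/(500\Lambda)\rfloor\ge1 .
\]
Then there is a signal $\mu^0$ with at most $\bar K$ change points, none of them in $[\eta_k-u,\eta_k+u]$, with the following property. For each integer $x\in[0,\theta u/(2\bar K)]$ there is a prior $\pi_x$ on $\Nb(\mu)$ under which $|\eta_k'-\eta_k-x|\le4\theta\gamma^{-4}u$, and
\[
\mathrm{TV}\Big(\int P_{\mu'}\,\pi_x(d\mu'),\ P_{\mu^0}\Big)\le\alpha/2 .
\]
\end{proposition}

\begin{theorem}\label{thm:lower}
Let Assumption~\ref{as:iid} hold and let $1\le k\le K<\bar K$. The procedures below may depend on $\mu$ and $k$.

(a) For every honest procedure there is $\mu'\in\Nb(\mu)$ under which, with probability at least $1-2\alpha$,
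\[
D_k\ge\Big\lfloor\frac{\alpha^2\,\rl(\mu)}{1000\,\Lambda}\Big\rfloor .
\]

(b) For every procedure, honest or not, there is $\mu'\in\Nb(\mu)$ under which, with probability at least $1-\alpha$, either more than $2\bar K$ intervals are reported or
\[
D_k\ge\Big\lfloor\frac{\theta\alpha^3\,\rl(\mu)}{10^5\bar K^2\Lambda}\Big\rfloor .
\]
\end{theorem}

The attainable accuracy can drop by a power of $T$ when the signal is amplified slightly (Corollary~\ref{cor:pulse}). It is therefore natural to compare $\ru$ and $\rl$ through the amplification that closes the gap between them.

\begin{theorem}\label{thm:match}
Let $\mu$ be any signal and let $1\le k\le K$.

(a) $\ru(\sqrt{2C_\theta}\,\mu)\le\rl(\mu)$.

(b) $\ru\big((1+5\theta)\mu\big)\le\gamma^{C}\{1+\rl(\mu)\}$, where $C$ depends only on $K$ and $\theta$.
\end{theorem}

For fixed $\bar K$ and $\alpha$, the factor $\gamma^C$ is polylogarithmic in $T$. Up to such a factor, Algorithm~\ref{alg} is then as accurate at $(1+5\theta)\mu$ as any honest procedure can be throughout $\Nb(\mu)$, with errors below one observation counted as one. This holds for every signal, every change point and arbitrarily small $\theta$.

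\section{Application: Groups of Change Points}\label{sec:app}

The first corollary shows that closely spaced changes share the cost of the search. It puts no condition on the rest of the signal beyond $K\le\bar K$.

\begin{corollary}\label{cor:run}
Let Assumption~\ref{as:sg} hold and let $K\le\bar K$. Suppose that $m\ge2$ consecutive segments have lengths in $[\Delta,\Delta\log T]$, and that the $m-1$ jumps between them have size at least $\delta$. There is an absolute constant $C$ such that, if
\[
\delta^2\Delta\ge C\Big\{\Lambda+\frac1m\log\frac T\Delta\Big\},
\]
then with probability at least $1-\alpha$, Algorithm~\ref{alg} has $D_k\le C\Lambda/(3\delta^2)\le\Delta/3$ at all these $m-1$ change points.
\end{corollary}

For an exact threshold, consider $m$ pulses of level $\delta>0$ and length $\Delta$, separated by gaps of level $0$ and length $g\ge\Delta$. The first segment of the series has level $0$ and length $\ell_-$. The last has level $\delta_0\ne\delta$ and length $\ell_+$. Put
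\[
R=\min(\ell_-,\ell_+,\delta_0^{-2}),\qquad e^*=\log\frac g\Delta+\frac1m\log\frac Rg ,
\]
with $\delta_0^{-2}=\infty$ if $\delta_0=0$.

\begin{corollary}\label{cor:pulse}
Let Assumption~\ref{as:iid} hold. Fix $m$, $\alpha$, $\theta$ and $\bar K=2m+1$, and let $T\to\infty$ with $R\ge gT^{c}$ for a fixed $c>0$. For large $T$ the following hold.

(a) If $\delta^2\Delta/2\ge(1+9\theta)e^*$, then with probability at least $1-\alpha$, Algorithm~\ref{alg} has $D_k=O(\delta^{-2}\log\log T)=o(\Delta)$ for all $k$.

(b) If $\delta^2\Delta/2\le(1-\theta)e^*$, then with probability at least $1-\alpha$, it has $D_k=O(R\log\log T)$ for all $k$. Conversely, for every honest procedure and every $k$, there is $\mu'\in\Nb(\mu)$ under which $D_k$ is at least a constant multiple of $R/\log\log T$ with probability at least $1-2\alpha$.
\end{corollary}

For a tight group ($g=\Delta$) in the middle of the sample with $\delta_0=0$, the threshold is $\delta^2\Delta\sim(2/m)\log(T/\Delta)$. This is $m$ times smaller than for one pulse. A nearby end of the sample, or a small net shift $\delta_0$, lowers it further by replacing $T$ with $R$.

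\section{Conclusion}\label{sec:conc}

The accuracy with which a change can be located depends on the configuration around it, and the blind radius captures this dependence. Short segments carry little information, but being close to other changes or to an end of the sample makes them easier to find.

The results have limits. The noise scale is assumed known, and the lower bound is proved only for i.i.d.\ Gaussian noise. When $\log\bar K$ is of order $\log T$, the term $\Lambda|\A|$ is as large as the entropy, and the bounds determine the required signal strength only up to a constant. The numerical constants are large, and we have not studied finite-sample performance. Exact constants for polynomially many changes, and analogues for changes in slope or variance, are left open.

\section*{References}
\begingroup\small\parindent0pt\parskip3pt

Arias-Castro, E., Donoho, D. L., and Huo, X. (2005). Near-optimal detection of geometric objects by fast multiscale methods. \emph{IEEE Trans. Inform. Theory}, 51.

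Brunel, V.-E. (2018). A change-point problem and inference for segment signals. arXiv:1809.01975.

Chan, H. P., and Walther, G. (2013). Detection with the scan and the average likelihood ratio. \emph{Statist. Sinica}, 23.

Cho, H., and Kirch, C. (2022). Two-stage data segmentation permitting multiscale change points, heavy tails and dependence. \emph{Ann. Inst. Statist. Math.}, 74.

Coifman, R. R., and Donoho, D. L. (1995). Translation-invariant de-noising. In \emph{Wavelets and Statistics}. Springer.

Davis, L., and Walther, G. (2026). An optimal false discovery rate controlling procedure for changepoint detection. arXiv:2608.00219.

Derrida, B. (1985). A generalization of the random energy model which includes correlations between energies. \emph{J. Physique Lett.}, 46.

Frick, K., Munk, A., and Sieling, H. (2014). Multiscale change point inference. \emph{J. R. Stat. Soc. B}, 76.

Fryzlewicz, P. (2024). Narrowest significance pursuit: inference for multiple change-points in linear models. \emph{J. Amer. Statist. Assoc.}, 119.

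Gao, C., Han, F., and Zhang, C.-H. (2020). On estimation of isotonic piecewise constant signals. \emph{Ann. Statist.}, 48.

Ingster, Yu. I. (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. \emph{Math. Methods Statist.}, 6.

Jang, J., and Walther, G. (2024). Fast and optimal changepoint detection and localization using Bonferroni triplets. arXiv:2410.14866.

Kou, J., and Walther, G. (2022). Large-scale inference with block structure. \emph{Ann. Statist.}, 50.

Meinshausen, N. (2008). Hierarchical testing of variable importance. \emph{Biometrika}, 95.

Soriano, J., and Ma, L. (2017). Probabilistic multi-resolution scanning for two-sample differences. \emph{J. R. Stat. Soc. B}, 79.

Verzelen, N., Fromont, M., Lerasle, M., and Reynaud-Bouret, P. (2023). Optimal change-point detection and localization. \emph{Ann. Statist.}, 51.

Wang, D., Yu, Y., and Rinaldo, A. (2020). Univariate mean change point detection: penalization, CUSUM and optimality. \emph{Electron. J. Stat.}, 14.

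Waychal, N., Laha, A. K., and Sinha, A. (2026). Closely spaced change-point detection with an application to geopolitical shocks in oil and gas markets. arXiv:2610.23476.

Willems, F. M. J., Shtarkov, Y. M., and Tjalkens, T. J. (1995). The context-tree weighting method: basic properties. \emph{IEEE Trans. Inform. Theory}, 41.

\endgroup

\appendix
\section{Proofs of theorems}\label{app:proofs}

We use throughout that $n\ge2$, that $\gamma\ge\max(36/\alpha,\,12\bar K/\alpha,\,18n)$, and that $\Lambda>3$. Two pieces of lengths $\ell\le\ell'$ whose levels differ by $\delta$ have energy $\delta^2\ell\ell'/\{2(\ell+\ell')\}$, which lies between $\delta^2\ell/4$ and $\delta^2\ell'/4$. We also use
\begin{equation}\label{eq:young}
\|v+w\|^2\ge(1-\theta)\|v\|^2-\theta^{-1}\|w\|^2 .
\end{equation}

\subsection{Proof of Lemma~\ref{lem:null}}
\begin{proof}
For $V\subseteq W$, the quantity $\phi(V)$ is the average of $\exp(az_V-a^2/2)$ over $a\sim N(0,n-1)$. By induction, $L(V)$ is a mixture, of total mass at most one, of the variables
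\[
\exp\{\langle f,y-\bar y_W\mathbf 1_W\rangle-\|f\|^2/2\}
\]
with $f$ supported in $V\cap W$. Indeed, the weights in Equation~\eqref{eq:rec} sum to one, and the two factors of the product have disjoint supports. If $\mu$ is constant on $W$, the inner product equals $\langle f-\bar f_W\mathbf 1_W,\varepsilon\rangle$. Since $\|f-\bar f_W\mathbf 1_W\|\le\|f\|$, each variable has mean at most one.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:power}}
\begin{proof}
Here $c_1$ and $c_2$ depend only on $\theta$. For a shift $s$, call the intervals obtained from $R_s$ by repeated halving \emph{blocks}. They form a binary tree with root $R_s$ and depth at most $n+1$.

\emph{Good shifts.} For an interval $Y\subseteq W$, let $x(Y)$ be the least power of two that is at least $4q|Y|$, capped at $4h$. Say that $s$ \emph{respects} $Y$ if $Y$ lies in one block of length $x(Y)$. This always holds if $x(Y)=4h$. Otherwise $x(Y)$ divides $2h$, and it fails for a fraction at most $|Y|/x(Y)\le1/(4q)$ of the shifts.

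Let $Y_1=W$. For $i\ge2$, let $Y_i$ be the smallest interval containing $B_i$ and its nearest predecessor. Then $|Y_i|\le3(|B_i|+d_{B_i})$ for all $i$. At least half of the shifts respect all the $B_i$ and $Y_i$. Call these shifts good, and fix one.

\emph{A small subtree.} Let $h_i$ be the largest power of two not exceeding $\max(1,\theta|B_i|/2)$. Then $|B_i|/h_i\le4/\theta$, and the blocks of length $h_i$ inside $B_i$ cover all but at most $2(h_i-1)\le\theta|B_i|$ of its points. Let $\mathcal F$ be the collection of these blocks over all $i$, so that $|\mathcal F|\le4q/\theta$.

We count the edges of the subtree that joins $\mathcal F$ to the root, adding $B_1,\dots,B_q$ in order. When $B_i$ is added, the block of length $x(Y_i)$ containing $Y_i$ is already present: it is the root if $i=1$, and otherwise it contains a predecessor of $B_i$. The path from it to the block of length $x(B_i)$ containing $B_i$ has at most
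\[
\log_2(2|Y_i|/|B_i|)\le\log_2\{6(1+d_{B_i}/|B_i|)\}
\]
edges. From there, each of at most $4/\theta$ leaves is reached in at most $\log_2(32q/\theta)$ steps. Since $q\le\gamma$, the number $N$ of edges satisfies $N\log2\le H+c_1q\Lambda$.

In Equation~\eqref{eq:rec}, keep the term $p\phi(V)$ at each leaf of the subtree, the product term at each vertex with two children, and the relevant linear term at each vertex with one child. Fewer than $|\mathcal F|$ vertices have two children. At most $\min\{N,(n+1)|\mathcal F|\}$ have one, and $(1-2p)^{n+1}\ge1/4$. Hence
\begin{align}
\log L(R_s)&\ge\frac{1-1/n}2\sum_{V\in\mathcal F}z_V^2-N\log2-|\mathcal F|\log(64n^{5/2})\notag\\
&\ge\frac{1-1/n}2\sum_{V\in\mathcal F}z_V^2-H-c_2q\Lambda .\label{eq:logL}
\end{align}

\emph{The noise.} The vector $(z_V)_{V\in\mathcal F}$ is the sum of a deterministic part, of squared norm at least $2(1-\theta)E$, and a noise part $w_s$. By Equation~\eqref{eq:young},
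\[
\frac12\sum_{V\in\mathcal F}z_V^2\ge(1-2\theta)E-\frac{\|w_s\|^2}{2\theta}.
\]
The vector $w_s$ is the image of $\varepsilon$ under a linear contraction. With $\zeta$ an independent standard Gaussian vector in $\mathbb R^{\mathcal F}$, Assumption~\ref{as:sg} gives
\[
\Ex e^{\|w_s\|^2/4}=\Ex e^{\langle\zeta,w_s\rangle/\sqrt2}\le\Ex e^{\|\zeta\|^2/4}=2^{|\mathcal F|/2}\le e^{2q/\theta}.
\]
Let $Z$ be the average of $\|w_s\|^2$ over the good shifts. By convexity, $\Ex e^{Z/4}\le e^{2q/\theta}$. So $Z\le4\Lambda+8q/\theta$ with probability at least $1-1/\gamma$.

Averaging Equation~\eqref{eq:logL} over the good shifts and using the concavity of the logarithm,
\[
\log G(W)\ge(1-1/n)(1-2\theta)E-H-c_2q\Lambda-Z/(2\theta)-\log2 .
\]
Since $H\le q\log(1+T)\le qn$, the hypothesis makes the first two terms together at least $c_\theta q\Lambda/2-q$. For $c_\theta$ large enough, the right side is therefore at least $\Lambda$ whenever $Z\le4\Lambda+8q/\theta$.
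\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
\begin{proof}
\emph{Honesty.} Suppose that a test flags a window on which the mean is constant, and take such a window of the largest scale. It lies in a flagged window of twice its scale, whose interior must contain $0$, $T$ or a change point. At each scale a point lies in at most two interiors, and a window contains three windows of half its scale. So the wrongly flagged window belongs to a deterministic list of at most $6n(K+2)$ windows. By Lemma~\ref{lem:null} and Markov's inequality, the probability of this event is at most $6n(K+2)/\gamma\le\alpha$.

\emph{Power along a path.} Let the signal be $\mu'\in\Nb(\mu)$, and fix $k$. For each scale $h$, let $W_h$ be the window centered at a multiple of $h$ nearest to $\eta_k'$. Then $W_h\subseteq W_{2h}$, and $W_h$ extends at least $\lceil h/2\rceil$ to each side of $\eta_k'$. If $W_h\not\subseteq(0,T]$, it is flagged by default; this applies to $h=2^n$.

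Suppose that $W_h\subseteq(0,T]$ and $h>4\ru(\mu)$, and put $r=\lceil h/4\rceil$. This radius is admissible for $\eta_k$, because $\eta_k$ and $T-\eta_k$ are integers of size at least $h/\{2(1+\theta)\}$. As $r>\ru(\mu)$, some set $\A$ of $q$ pieces of $\mu$ satisfies
\[
(1-4\theta)E(\A)>H(\A)+C_\theta q\Lambda .
\]

We transfer the pieces to $\mu'$. A whole segment $S_j$ becomes $S_j'$. A proper part $B$ of $S_j$ becomes the $\min(|B|,|S_j'|)$ points of $S_j'$ nearest to $\eta_k'$. Lengths and gaps change by factors in $[1-\theta,1+\theta]$. The new intervals lie in $W_h$, since $\lfloor(1+\theta)r\rfloor\le\lceil h/2\rceil$. In the order inherited from $\A$, they satisfy the length condition of Lemma~\ref{lem:power}. Using $|W_h|\le8r$ and Equation~\eqref{eq:young}, their entropy and energy obey
\[
H'\le H(\A)+q\log9,\qquad E'\ge(1-2\theta)E(\A)-100\theta^{-3}q\Lambda .
\]
By the choice of $C_\theta$, we get $(1-2\theta)E'\ge H'+c_\theta q\Lambda$. Hence $P\{G(W_h)<\gamma\}\le1/\gamma$.

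\emph{Conclusion.} There are at most $Kn$ such pairs $(k,h)$. So with probability at least $1-\alpha$, all of them have $G(W_h)\ge\gamma$. On this event, induction from the top scale shows that every $W_h$ with $h>4\ru(\mu)$ is flagged.

Let $h$ be the smallest scale at which $W_h$ is flagged. If $h=1$, then $\{\eta_k'\}$ is reported and $D_k=0$. Otherwise $h\le8\ru(\mu)$. The interior of $W_h$ then contains $0$ or $T$, or it meets a reported interval no longer than itself. In either case $D_k\le h/2+3h\le28\ru(\mu)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:flat}}
\begin{proof}
Put $r=\rl(\mu)$ and $J=(\eta_k-r,\eta_k+r]$. This interval has at most $\bar K$ pieces.

\emph{Step 1: consequences of blindness.} Let $B_*$ be the last piece of $J$ in the order of Definition~\ref{def:blind}. Then $|B_*|\ge2r/\bar K$, so adding $B_*$ to a set of pieces raises the entropy by at most $\log(1+\bar K)\le\Lambda$. Measure all levels from that of $B_*$, and put $e_B=|B|\mu_B^2/2$. For $B\ne B_*$, the pair $\{B,B_*\}$ has energy at least $e_B/2$. Blindness therefore gives
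\begin{equation}\label{eq:single}
e_B\le2\log(1+r/|B|)+6\Lambda .
\end{equation}
Call $B$ \emph{strong} if $e_B>100\Lambda/\theta^2$. By Equation~\eqref{eq:single}, a strong piece satisfies
\begin{equation}\label{eq:strong}
|B|\le r\gamma^{-10},\qquad e_B\le3\log T\le\gamma .
\end{equation}
Let $\A$ be a nonempty set of strong pieces. Its total length $\ell$ is at most $|B_*|/\gamma$. By the Cauchy--Schwarz inequality,
\[
E(\A\cup\{B_*\})\ge\frac{|B_*|}{|B_*|+\ell}\sum_{B\in\A}e_B\ge\sum_{B\in\A}(e_B-1).
\]
Applying blindness to $\A\cup\{B_*\}$ now yields
\begin{equation}\label{eq:Hlow}
H(\A)\ge\sum_{B\in\A}\{(1+\theta)e_B-4\Lambda\}.
\end{equation}

\emph{Step 2: an inner window.} Some piece meets $(\eta_k-2u,\eta_k-u]$ in an interval $(a,a']$ of length at least $u/\bar K$. Likewise, some piece meets $(\eta_k+u,\eta_k+2u]$ in an interval $(b',b]$ of at least that length. Put $J'=(a,b]$, so that $|J'|\le4u$. Since $u\ge\alpha^2r/(1000\Lambda)$, the first and last pieces of $J'$ have length at least
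\begin{equation}\label{eq:ends}
u/\bar K\ge2r\gamma^{-7}.
\end{equation}
By Equation~\eqref{eq:strong}, they are not parts of strong pieces. So every strong piece that meets $J'$ is a whole segment inside $J'$. From here on, ``strong'' refers to these pieces only.

Apart from the two outermost ones, the pieces of $J$ are whole segments. Multiply the levels of those with $e_B\le100\Lambda/\theta^2$ by a common positive factor. Take it so small that all $K$ change points survive and each new squared level is at most $28\Lambda/r$. This change is allowed in $\Nb(\mu)$. An outermost piece of $J$ that meets $J'$ has length at least $r/2$, so by Equation~\eqref{eq:single} its squared level is also at most $28\Lambda/r$.

Let $\mu^0$ equal the modified signal outside $J'$ and zero on $J'$. It has at most $K+1\le\bar K$ change points, and none lies in $[\eta_k-u,\eta_k+u]$.

\emph{Step 3: the prior.} Let $a=s_0<s_1<\dots<s_{m+1}=b$, where $s_1,\dots,s_m$ are the change points between $a$ and $b$. Put $\ell_j=s_{j+1}-s_j$, $t_j=\sum_{i<j}\ell_i^2$ and $\beta=\theta\gamma^{-4}$. Let $\mathbb B$ be a Brownian bridge on $[0,t_{m+1}]$, and let $U$ be an independent uniform variable on $[0,1)$. Define
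\[
X_j=\frac{\beta}{2\bar K}\,\mathbb B(t_j),\qquad \xi_j=\lfloor X_j+U\rfloor .
\]
Then $\xi_0=\xi_{m+1}=0$, and
\[
\Ex|\xi_{j+1}-\xi_j|=\Ex|X_{j+1}-X_j|\le\beta\ell_j/(2\bar K).
\]
By Markov's inequality, the event $\Omega=\{|\xi_{j+1}-\xi_j|\le\beta\ell_j\text{ for all }j\}$ has probability at least $1/2$.

Draw $\xi$ conditionally on $\Omega$, and move $s_j$ to $s_j+x+\xi_j$ for $1\le j\le m$, keeping the modified levels. Inner pieces change length by a fraction at most $\beta$. Each of the two end pieces changes by at most $x+\beta\ell_j\le\theta\ell_j$. So the resulting signal lies in $\Nb(\mu)$, and $|\xi_j|\le4\beta u$ for all $j$. Let $\pi_x$ be its law.

Write this signal as $\mu^0+f_\xi+f^\circ_\xi$, where $f_\xi$ carries the displaced strong pieces and $f^\circ_\xi$ carries the rest of $J'$. Then $\|f^\circ_\xi\|^2\le112\Lambda u/r\le\alpha^2/4$. Deleting $f^\circ_\xi$ therefore changes the law of the data by at most $\alpha/4$ in total variation. It remains to show that the mixture of the laws $N(f_\xi,I)$ is within $\alpha/4$ of $N(0,I)$.

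\emph{Step 4: overlap of two draws.} Let $\xi$ and $\xi'$ be independent draws. Say that a strong piece $B$ is \emph{hit} if its $\xi$-copy meets the $\xi'$-copy of a strong piece $B'$ with $|B'|\le\gamma^{10}|B|$. We claim that, for every nonempty set $\A$ of strong pieces,
\begin{equation}\label{eq:hit}
P(\text{all members of $\A$ are hit})\le e^{-H(\A)}(\gamma^{25}/\theta)^{|\A|}.
\end{equation}

Fix $\xi'$, work with the unconditioned bridge, and condition on $U$. On $\Omega$, a hit of $B=(s_j,s_{j+1}]$ confines $\xi_j$ to a fixed set of at most $\bar K(2\gamma^{10}+2)|B|\le\gamma^{11}|B|$ integers. It therefore confines $X_j$ to a fixed set of Lebesgue measure at most $\gamma^{11}|B|$.

Reveal these variables $X_j$ in the order of $\A$. Given the earlier ones, $\mathbb B(t_j)$ is Gaussian with variance
\[
t^-t^+/(t^-+t^+)\ge\tfrac12\min(t^-,t^+).
\]
Here $t^\pm$ are the distances from $t_j$ to the nearest revealed times on either side, with $0$ and $t_{m+1}$ counted as revealed. Each of $t^\pm$ is a sum of at most $\bar K$ squared lengths $\ell_i^2$. If the revealed time belongs to an earlier member of $\A$, these lengths add up to at least $d_B$. If it is $0$ or $t_{m+1}$, they add up to at least $\gamma^{-7}d_B$, by Equation~\eqref{eq:ends} and $d_B\le2r$. So the conditional standard deviation of $X_j$ is at least
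\[
\beta(2\bar K)^{-3/2}\gamma^{-7}d_B\ge\theta\gamma^{-13}d_B .
\]
The conditional probability that $X_j$ falls in its set is thus at most
\[
\min\Big(1,\frac{\gamma^{24}|B|}{\theta d_B}\Big)\le\frac{2\gamma^{24}}\theta\Big(1+\frac{d_B}{|B|}\Big)^{-1}.
\]
Multiplying over $\A$ and dividing by $P(\Omega)\ge1/2$ gives Equation~\eqref{eq:hit}.

Now suppose that $B$ is not hit. Its $\xi$-copy has length at most $2|B|$. On that copy, Equation~\eqref{eq:strong} gives $f_\xi^2\le2\gamma/|B|$ and $f_{\xi'}^2\le2\gamma^{-9}/|B|$. So $B$ contributes at most $4\gamma^{-4}$ to $\langle f_\xi,f_{\xi'}\rangle$. All the pieces that are not hit together contribute at most $\gamma^{-3}$.

\emph{Step 5: truncated second moment.} Write $w=y-\mu^0$. Let $\Ex_0$ and $\Ex_\xi$ denote expectations under $w\sim N(0,I)$ and $w\sim N(f_\xi,I)$, and put
\[
Q_\xi=\exp(\langle w,f_\xi\rangle-\|f_\xi\|^2/2).
\]
For a strong piece $B$, let $Z_B$ be the sum of $w$ over its $\xi$-copy, divided by the square root of the length of that copy. Define
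\[
F_\xi=\{Z_B^2/2\le(1+\theta/2)e_B\text{ for all strong }B\}.
\]
Under $\Ex_\xi$, the variable $Z_B$ is Gaussian with variance one and mean at most $\sqrt{2(1+\beta)e_B}$ in absolute value. Since $\sqrt{1+\theta/2}-\sqrt{1+\beta}\ge\theta/5$, the condition on $Z_B$ fails with probability at most $2\exp(-\theta^2e_B/25)\le2\gamma^{-4}$.

Let $Q$ and $\tilde Q$ be the averages over $\xi$ of $Q_\xi$ and of $Q_\xi\mathbf 1_{F_\xi}$. We have just shown that $\Ex_0\tilde Q\ge1-\gamma^{-3}$. Also, $\Ex_0\tilde Q^2$ is at most the average over $(\xi,\xi')$ of $\Ex_\xi[\mathbf 1_{F_\xi}Q_{\xi'}]$.

Fix $(\xi,\xi')$, and let $\A$ be the set of hit pieces. Let $\Pi$ be the orthogonal projection onto the span of the indicators of their $\xi$-copies, and let $\Pi^\perp=I-\Pi$. Then
\[
Q_{\xi'}\le\exp(\|\Pi w\|^2/2)\,\exp\big(\langle w,\Pi^\perp f_{\xi'}\rangle-\|\Pi^\perp f_{\xi'}\|^2/2\big).
\]
On $F_\xi$, the first factor is at most $\exp\{(1+\theta/2)\sum_{B\in\A}e_B\}$. The second has $\Ex_\xi$-mean $\exp\langle\Pi^\perp f_\xi,f_{\xi'}\rangle$. This is at most $\exp(\gamma^{-3})$ by Step 4, because $\Pi^\perp f_\xi$ consists of the pieces that are not hit. Summing over the possible sets $\A$, including the empty one, and using Equations~\eqref{eq:hit} and~\eqref{eq:Hlow}, we obtain
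\[
\Ex_0\tilde Q^2\le e^{\gamma^{-3}}\prod_{B\text{ strong}}\big(1+\theta^{-1}\gamma^{29}e^{-\theta e_B/2}\big)
\le e^{\gamma^{-3}}(1+\gamma^{-4})^{\bar K}\le e^{2\gamma^{-3}}.
\]
The middle inequality uses $e^{-\theta e_B/2}\le\gamma^{-50/\theta}$.

It follows that $\Ex_0(\tilde Q-1)^2\le5\gamma^{-3}\le\gamma^{-2}$. The total variation distance in question is
\[
\Ex_0(1-Q)_+\le\Ex_0|1-\tilde Q|\le1/\gamma\le\alpha/4 .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
Let $u$ be as in Proposition~\ref{prop:flat}. If $u=0$, both bounds are zero. So assume $u\ge1$, in which case $u\ge\alpha^2\rl(\mu)/(1000\Lambda)$.

(a) Use the prior $\pi_0$, under which $|\eta_k'-\eta_k|\le u/2$. The interval $[\eta_k-u,\eta_k+u]$ contains neither $0$ nor $T$. So if $D_k<u/2$, it contains a reported interval. By honesty, this has probability at most $\alpha$ under $\mu^0$, and hence at most $3\alpha/2$ under the mixture. Some $\mu'$ in the support of $\pi_0$ therefore has $P_{\mu'}(D_k\ge u/2)\ge1-2\alpha$. Finally, $u/2$ is at least the stated bound.

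(b) Let $t=\lfloor\theta\alpha u/(100\bar K^2)\rfloor$, which is at least the stated bound. We may assume $t\ge1$, and then $t\ge4\theta\gamma^{-4}u$. Draw $x$ uniformly from the integers in $[0,\theta u/(2\bar K)]$, and then draw $\mu'$ from $\pi_x$.

Let $F$ be the event that at most $2\bar K$ intervals are reported and that $\eta_k+x$ is at distance less than $2t$ from $0$, from $T$, or from the first point of a reported interval. It depends only on $x$ and the output. It occurs whenever at most $2\bar K$ intervals are reported and $D_k<t$. If the data came from $\mu^0$, independently of $x$, then $F$ would have probability at most
\[
\frac{(2\bar K+2)\,4t}{\theta u/(2\bar K)}\le\frac\alpha3 .
\]
By Proposition~\ref{prop:flat}, its actual probability is at most $\alpha/3+\alpha/2<\alpha$. Some $\mu'$ in the support of some $\pi_x$ thus has the stated property.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:match}}
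\begin{proof}
All energies below refer to $\mu$.

(a) A $(1-4\theta,C_\theta\Lambda)$-blind radius for $\sqrt{2C_\theta}\,\mu$ satisfies
\[
2C_\theta(1-4\theta)E(\A)\le H(\A)+C_\theta\Lambda|\A|\le C_\theta\{H(\A)+\Lambda|\A|\}
\]
for all $\A$. Since $2(1-4\theta)\ge1+\theta$, it is $(1+\theta,\Lambda)$-blind for $\mu$.

(b) Let $r=\ru((1+5\theta)\mu)$, and assume $r\ge1$. Since $(1-4\theta)(1+5\theta)^2\ge1+2\theta$, this radius is $(1+2\theta,C_\theta\Lambda)$-blind for $\mu$. Take $M$ large in terms of $K$ and $\theta$, with $M\ge C_\theta(K+1)$, and put $x_j=r\gamma^{-M^j}$. The $K+2$ ranges $(x_{j+1},x_{j-1}]$, for $j=2,4,\dots,2K+4$, are disjoint. So one of them contains no segment length; fix that $j$. It suffices to prove $x_j\le1+\rl(\mu)$, for then $C=M^{2K+4}$ works. We may assume $x_j\ge1$, and we show that $r'=\lfloor x_j\rfloor$ is $(1+\theta,\Lambda)$-blind.

Call a segment \emph{short} if its length is at most $x_{j+1}$. For large $M$, we have $(K+1)x_{j+1}\le r'/2$. All other segments are longer than $x_{j-1}$. The window of radius $r'$ therefore consists of short segments and two outer pieces of length at least $r'/2$. In the window of radius $r$, these two extend to pieces of length at least $x_{j-1}$.

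The two extended pieces have entropy at most $2M^{j-1}\Lambda$. By blindness, their energy is at most $4M^{j-1}\Lambda$. So the two outer pieces of the small window have energy at most
\[
4M^{j-1}\Lambda\,x_j/x_{j-1}\le\Lambda .
\]
This proves the required inequality for sets with no short member.

Now let $\A'$ be a set of pieces of the small window that has a short member, and let $\A$ be the corresponding set in the large window. Then
\[
H(\A')\ge\log(r'/x_{j+1})\ge M^{j+1}\Lambda/2 .
\]
Short members come first in both orders. Their entropy terms agree, except that the first grows by at most $\log(r/r')$. Each extended piece contributes at most $\log2$. Thus $H(\A)\le H(\A')+2M^j\Lambda$, while $E(\A)\ge E(\A')$. Blindness of $r$ gives
\[
(1+2\theta)E(\A')\le H(\A')+3M^j\Lambda\le(1+6/M)H(\A').
\]
For large $M$, this implies $(1+\theta)E(\A')\le H(\A')$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:run}}
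\begin{proof}
Take $\theta=1/10$, and note that $1+m\log T\le\gamma$. Let $\eta_k$ be one of the $m-1$ change points, and let $r\ge C\Lambda/(100\delta^2)$ be admissible.

If $r\ge m\Delta\log T$, let $\A$ consist of all $m$ segments. Splitting them into adjacent pairs gives $E(\A)\ge m\delta^2\Delta/12$, while $H(\A)\le\log(T/\Delta)+2m\Lambda$. If $r<m\Delta\log T$, let $\A$ consist of the two pieces adjacent to $\eta_k$. Then $E(\A)\ge\delta^2\min(r,\Delta)/4$ and $H(\A)\le\Lambda$.

For large $C$, in neither case is $r$ a $(1-4\theta,C_\theta\Lambda)$-blind radius. So $\ru(\mu)\le C\Lambda/(100\delta^2)$, and Theorem~\ref{thm:upper} applies.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:pulse}}
\begin{proof}
Put $e=\delta^2\Delta/2$, and let $C$ be a large constant. We have $\Lambda\asymp\log\log T=o(e^*)$, and the group spans $S\le2mg=o(R)$ observations. Fix $k$.

Suppose that $r\ge C\Lambda R$ is admissible. Then $\min(\ell_-,\ell_+)\ge r-S>R$, so $R=\delta_0^{-2}$. The two outer pieces have bounded entropy and energy at least $\delta_0^2r/8\ge C\Lambda/8$. Hence $\ru(\mu)\le C\Lambda R$, whatever the value of $\delta$.

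(a) Here $|\delta_0|=o(\delta)$. Let $r$ be admissible with $C\Lambda/\delta^2\le r\le C\Lambda R$. If $r\le\Delta\log T$, the two pieces adjacent to $\eta_k$ have energy at least $\delta^2\min(r,\Delta)/16$ and entropy at most $\Lambda$.

If $r>\Delta\log T$, the left half of the window contains a piece of level zero and length at least $r/(2m)$. Adding it to a set of $j$ pulses costs bounded entropy and gives energy $(1-o(1))je$. When $r<S$, take the one pulse adjacent to $\eta_k$; the entropy is at most $\log(g/\Delta)+O(1)\le e^*+O(1)$. When $r\ge S$, take all $m$ pulses; the entropy is at most
\[
\log(R/\Delta)+(m-1)\log(g/\Delta)+O(\Lambda)=me^*+O(\Lambda).
\]
Since $(1-4\theta)(1+9\theta)\ge1+\theta$, none of these radii is $(1-4\theta,C_\theta\Lambda)$-blind. So $\ru(\mu)\le C\Lambda/\delta^2$, and Theorem~\ref{thm:upper} applies.

(b) The upper bound follows from $\ru(\mu)\le C\Lambda R$. For the lower bound, take $r=\lfloor R\rfloor$ and a set $\A$ that contains $j$ pulses. Choosing $c=0$ in Equation~\eqref{eq:EH} gives $E(\A)\le je+1/2$. If $j\ge1$, the first member of $\A$ has length $\Delta$ and contributes at least $\log(R/\Delta)$ to the entropy. If $g>\Delta$, the pulses come first in the order, and each later pulse contributes at least $\log(g/\Delta)$. Thus, whether or not $g=\Delta$,
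\[
H(\A)\ge j\log(g/\Delta)+\log(R/g)\ge je^*\qquad(j\ge1).
\]
So $(1+\theta)E(\A)\le H(\A)+1$ for every $\A$, and $\rl(\mu)\ge\lfloor R\rfloor$. Theorem~\ref{thm:lower}(a) completes the proof.
\end{proof}

\section{Design enhancement: removing the input $\bar K$}\label{app:K}

Run Algorithm~\ref{alg} with $\bar K=1,2,4,\dots$, and stop at the first run that reports at most $\bar K$ intervals. Let Assumption~\ref{as:sg} hold, suppose $K\ge1$, and let $K^*<2K$ be the least power of two that is at least $K$.

Reported intervals are disjoint. By honesty, the run with $K^*$ therefore reports at most $K$ intervals with probability at least $1-\alpha$, and the search then stops no later than that run. Lowering the threshold $\gamma$ can only enlarge the set of flagged windows. So the last step in the proof of Theorem~\ref{thm:upper} applies to the selected run as well.

Hence, with probability at least $1-2\alpha$, this version reports fewer than $2K$ intervals and has $D_k\le28\ru(\mu)$ for all $k$, with $\Lambda$ computed from $K^*$. We do not claim that it is honest; Theorem~\ref{thm:lower}(b) is the lower bound that applies to it.

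\end{document}
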